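# Parallel Hyperplanes Are Asymptotically Optimal Non-intersecting Cuts for the Worst-Case Error of Low-Rank Local Kriging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Pseudo-input Local Kriging (SPLK) of Farmanesh and Pourhabib cuts a $p$-dimensional domain by parallel hyperplanes and uses a low-rank covariance approximation in each subdomain. We determine how much other cuts can gain. We consider a box, a stationary covariance whose spectral density is radially non-increasing after the axes are rescaled, and the largest pointwise approximation error. If at most $k+1$ subdomains meet at any point, then some subdomain needs the rank of a $(p-k)$-dimensional problem, whatever the number and shapes of the subdomains. For non-intersecting boundaries and general linear inducing variables, we find the optimal rank with its exact constant as the domain grows. Hyperplanes orthogonal to the fastest covariance decay attain it. All lower bounds also hold for pseudo-inputs. With pseudo-inputs and the squared exponential covariance, finely spaced hyperplanes are optimal at every rank in the plane, and asymptotically optimal in every dimension as the tolerance tends to zero.

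## 1 Introduction

Kriging with $N$ observations takes $\mathcal O(N^3)$ operations. One class of fast methods replaces the covariance by a rank-$m$ approximation, built from pseudo-inputs (Snelson and Ghahramani, 2006) or from more general linear inducing variables (Lázaro-Gredilla and Figueiras-Vidal, 2009). Another class fits separate models on subdomains and joins them along the boundaries (Park et al., 2011; Park and Apley, 2018).

SPLK (Farmanesh and Pourhabib, 2015) combines the two. Its boundaries do not intersect, so each continuity constraint involves only two local models. Its leading cost is $\mathcal O(Nm^2)$, where $m$ is the local rank. The authors recommend cutting orthogonally to the fastest covariance decay. Their justification compares directions of hyperplanes by the expected covariance within a subdomain, a quantity that does not depend on $m$. They propose curved non-intersecting cuts, such as concentric spheres, as a possible improvement.

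Existing lower bounds do not decide whether such cuts help. Burt et al. (2020) and Nieman et al. (2023) bound the size of a single global approximation, and Takhanov (2026) relates kernel widths to the dimension of a given set. Here the designer chooses the sets, and may use any number of them.

A second body of work, on waist inequalities, does treat arbitrary decompositions (Gromov, 2003; Klartag, 2017; Akopyan et al., 2019; Huo et al., 2026). The closest results are those of Karasev (2013) and Matdinov (2013). They show that if a grid of $n^p$ cubes is colored so that at most $k+1$ colors meet at a point, then some color occupies at least a constant times $n^{p-k}$ cubes. Such counts give orders of growth through packing arguments. They do not give the constant needed to compare a curved cut with a flat one.

This paper proves waist inequalities for the approximation error itself, in the setting of Section 2.

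- If at most $k+1$ subdomains meet at a point, the local rank is at least an explicit multiple of the volume of the smallest $(p-k)$-dimensional face of the rescaled box (Theorem 1).
- For non-intersecting boundaries, we obtain the exact asymptotic rank as all sides of the rescaled box grow. With general inducing variables, no curved cuts save a fixed fraction of the rank needed by the SPLK cuts (Theorem 2).
- For pseudo-inputs and the squared exponential covariance, the SPLK cuts are optimal among non-intersecting cuts for every $m$ when $p=2$, in the limit of fine spacing. For every $p$ they are asymptotically optimal as the tolerance tends to zero (Theorem 3).

These results concern the largest pointwise error of the covariance approximation, and not the prediction risk for a given dataset. The choice of the largest error matters: Proposition 2 shows that curved cuts can make the uniformly averaged error arbitrarily small with $m=1$.

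Section 2 defines the error. Section 3 states the results, Section 4 evaluates them for common covariances, and Section 5 lists open questions. The appendices contain the proofs.

## 2 Low-Rank Gaussian Process Regression

Let $p\ge2$. As in the analysis of SPLK, the domain is a cube of side $L$, and the covariance has axis parameters $0<\gamma_1\le\dots\le\gamma_p$. Multiplying the $j$th coordinate by $\sqrt{\gamma_j}$ gives the box
$$\Omega=\prod_{j=1}^p[0,\ell_j],\qquad \ell_j=L\sqrt{\gamma_j}.$$
Throughout, $f$ is a centered Gaussian process whose covariance in these coordinates is
$$\phi(x,x')=\int_{\mathbb R^p}e^{i\xi\cdot(x-x')}\psi(\xi)\,d\xi,\tag{1}$$
where $\psi$ is a probability density and a non-increasing function of $|\xi|$. This includes the squared exponential covariance $e^{-|x-x'|^2}$ and the Matérn family.

For a compact set $A$, define
$$e_m(A)=\inf_{\dim V\le m}\ \max_{z\in A}\ \min_{v\in V}\ \mathbb E\,(f(z)-v)^2,\tag{2}$$
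where $V$ ranges over linear spaces of square-integrable random variables. A basis of $V$ is a set of *inducing variables*.

Define $\tilde e_m(A)$ by requiring $V$ to be spanned by the values of $f$ on a set $\tilde X\subset\mathbb R^p$ of at most $m$ *pseudo-inputs*, which need not lie in $A$. The inner minimum in (2) is then
$$1-\mathbf k_{z\tilde X}\mathbf K_{\tilde X\tilde X}^{-1}\mathbf k_{\tilde Xz},$$
the covariance approximation error used for SPLK. Clearly $e_m\le\tilde e_m$.

Fix $d<p$, and write $\xi=(\omega,\tau)\in\mathbb R^d\times\mathbb R^{p-d}$. Let $\psi_d$ be the marginal density of $\omega$, and let $v_d$ be the volume of the unit ball of $\mathbb R^d$. For $t\ge0$, put
$$\Psi_d(t)=\int_{|\omega|>\rho_t}\psi_d(\omega)\,d\omega,\qquad\text{where }v_d\rho_t^d=(2\pi)^dt.\tag{3}$$
This is the variance outside the frequency ball of Nyquist density $t$.

The function $\Psi_d$ is continuous, falls from $1$ to $0$, and is strictly decreasing while positive. It therefore has a continuous inverse $D_d(\varepsilon)$ for $0<\varepsilon<1$. We write $|\cdot|$ for Lebesgue measure of the appropriate dimension.

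## 3 Limits of Sparse Local Kriging

This section first describes the admissible partitions and the flat ones that serve as a benchmark. It then compares the two and discusses the error criterion.

### 3.1 Partitions of order $k$

A *partition of order $k$* is a finite cover of $\Omega$ by nonempty closed subsets $\Omega_1,\dots,\Omega_S$, such that no point belongs to more than $k+1$ of them. We impose no regularity, and the sets may be disconnected or overlap.

Cuts that do not intersect, including parallel hyperplanes and concentric spheres, give partitions of order $1$. Order $p$ permits arbitrarily small subdomains, on which rank one suffices for any tolerance. We therefore take
$$1\le k\le p-1,\qquad d=p-k.$$

The best possible error and the smallest sufficient rank are
$$\mathcal E_k(m)=\inf\max_s e_m(\Omega_s),\qquad M_k(\varepsilon)=\min\{m:\mathcal E_k(m)<\varepsilon\}.$$
The infimum is over all partitions of order $k$, with no bound on $S$. Define $\tilde{\mathcal E}_k$ and $\tilde M_k$ in the same way from $\tilde e_m$.

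Let $F_d=\prod_{j\le d}[0,\ell_j]$ be the smallest $d$-dimensional face of $\Omega$. A partition is *flat* if each subdomain is the product of $F_d$ and a box in the last $k$ coordinates. For $k=1$, these are the slabs recommended for SPLK.

**Proposition 1.** *We have $\mathcal E_k(m)\le e_m(F_d)$ and $\tilde{\mathcal E}_k(m)\le\tilde e_m(F_d)$. Both bounds are approached by flat partitions of order $k$.*

*Proof.* All propositions and theorems are proved in Appendix B. ∎

### 3.2 Optimal subdomains

The first theorem shows that a partition of order $k$ removes at most $k$ dimensions from the problem.

**Theorem 1.** *Let $c=\big[(k+1)!\binom pk\big]^{-1}$. For every covariance (1), all side lengths, every $m$ and every $\varepsilon\in(0,1)$,*
$$\mathcal E_k(m)\ge\Psi_d\Big(\frac m{c\,|F_d|}\Big),\qquad M_k(\varepsilon)\ge c\,D_d(\varepsilon)\,|F_d|.$$
*If $k=p-1$, both inequalities hold with $c=1$.*

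The factor $c$ leaves room for curved cuts to do considerably better than flat ones. The main theorem removes this factor for non-intersecting boundaries on large domains.

**Theorem 2.** *Let $k=1$ or $k=p-1$. Fix a covariance (1) and $\varepsilon\in(0,1)$. As $\ell_1\to\infty$, with the lengths $\ell_1\le\dots\le\ell_p$ otherwise arbitrary,*
$$M_k(\varepsilon)=(1+o(1))\,D_d(\varepsilon)\,|F_d|.\tag{4}$$
*For every $\theta>1$ there is $C>1$, depending only on $\theta$ and $d$, such that in the same limit*
$$D_d(\varepsilon)\le\liminf\frac{\tilde M_k(\varepsilon)}{|F_d|}\le\limsup\frac{\tilde M_k(\varepsilon)}{|F_d|}\le\theta\,D_d(\varepsilon/C).\tag{5}$$
*The upper bounds in (4) and (5) are attained by flat partitions.*

In the original coordinates, the optimal rank for non-intersecting boundaries is thus asymptotic to
$$D_{p-1}(\varepsilon)\,L^{p-1}\sqrt{\gamma_1\cdots\gamma_{p-1}}.$$

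For the covariance used in SPLK, we also obtain sharp results for pseudo-inputs on a fixed domain.

**Theorem 3.** *Let $\phi(x,x')=e^{-|x-x'|^2}$, and fix any side lengths.*

*(a) For every $m$, we have $\tilde{\mathcal E}_{p-1}(m)=\tilde e_m(F_1)$. In particular, when $p=2$, the infimum of the error over all partitions of order $1$ equals the infimum over the SPLK slabs.*

*(b) For every $1\le k\le p-1$, as $\varepsilon\to0$,*
$$M_k(\varepsilon)\sim\tilde M_k(\varepsilon)\sim\frac1{d!}\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big)^{d}.$$
*Flat partitions attain this asymptotic rank.*

### 3.3 Choice of the error criterion

Farmanesh and Pourhabib average the error over a test point and pseudo-inputs drawn independently from a distribution on the subdomain. Their Proposition 1 bounds this average by $\mathbb E(1-\phi^2(x,x'))$, and their theorems use the uniform distribution. This criterion degenerates once general shapes are allowed.

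**Proposition 2.** *For every $\varepsilon>0$, there is a partition of order $1$ into connected sets with disjoint interiors such that, for every $s$,*
$$\mathbb E\big(1-\phi^2(x,x')\big)<\varepsilon$$
*when $x,x'$ are independent and uniform on $\Omega_s$.*

The construction hides the error in a thin layer along the boundaries, which is where SPLK imposes its continuity constraints. Criterion (2) does not allow this. The proof of Theorem 1 also bounds an average error, under a distribution on one subdomain that depends only on the partition.

## 4 Examples

**Squared exponential covariance.** Here $\psi$ is the $\mathcal N(0,2I)$ density, so $\Psi_d(t)=\Pr(\chi^2_d>\rho_t^2/2)$. In particular,
$$D_2(\varepsilon)=\frac{\log(1/\varepsilon)}\pi,\qquad D_d(\varepsilon)\sim\frac{v_d}{\pi^d}\big(\log(1/\varepsilon)\big)^{d/2}\quad(\varepsilon\to0).$$
For three inputs and large $L$, the best non-intersecting cuts therefore need rank asymptotic to $\pi^{-1}L^2\sqrt{\gamma_1\gamma_2}\log(1/\varepsilon)$. The ratio of the outer terms of (5) tends to $\theta$ as $\varepsilon\to0$, and $\theta>1$ is arbitrary. Hence pseudo-inputs attain the same constant in the iterated limit.

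**Matérn covariance.** If $\psi(\xi)\propto(1+|\xi|^2)^{-\nu-p/2}$, then $\Psi_d(t)\asymp t^{-2\nu/d}$ for large $t$. A grid of spacing $h$ on $F_d$ has error $\mathcal O(h^{2\nu})$ (Wu and Schaback, 1993). On a fixed box, Proposition 1 and Theorem 1 give
$$\mathcal E_k(m)\asymp\tilde{\mathcal E}_k(m)\asymp m^{-2\nu/(p-k)}.$$
Allowing one more subdomain to meet at a point removes exactly one dimension from the rate.

**Direction of cuts.** A slab orthogonal to axis $j$ has a projection of measure $|\Omega|/\ell_j$. By Lemma 1 below, it needs rank at least $D_{p-1}(\varepsilon)|\Omega|/\ell_j$. On large domains this is at least $(1-o(1))\sqrt{\gamma_p/\gamma_j}$ times the optimum (4).

## 5 Summary

Under the largest pointwise error, non-intersecting cuts remove one dimension from the local approximation problem and no more. In the regimes of Theorems 2 and 3, the SPLK cuts already achieve the best constant. A lower order of growth requires boundaries that meet.

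Two questions remain open. First, we have not proved (4) for $2\le k\le p-2$, where our bounds differ by the factor $c$. Second, for $p\ge3$ and fixed $\varepsilon$, we do not know whether hyperplanes are asymptotically optimal on large domains when only pseudo-inputs are allowed. Inequality (5) bounds the possible gain.

## Appendix A. Approximation error on a set with a large projection

Let $g$ be the unitary inverse Fourier transform of $\sqrt\psi$, and put $g_z=g(\cdot-z)$. These are real unit vectors in $L^2(\mathbb R^p)$, and $\langle g_z,g_{z'}\rangle=\phi(z,z')$.

Projecting $V$ onto the closed span of the process does not increase any error in (2). We may therefore identify $f(z)$ with $g_z$ and take $V\subset L^2(\mathbb R^p)$. If $\Pi$ is the orthogonal projector onto $V$, the error at $z$ is $1-\langle g_z,\Pi g_z\rangle$.

The next lemma adapts the Bessel–Plancherel argument of Li and Yau (1983) to an arbitrary set lying over a plane. We state it for operators more general than projectors, so that it can be localized later.

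**Lemma 1.** *Let $A\subset\mathbb R^p$ be compact, and suppose that its orthogonal projection onto some $d$-dimensional subspace has measure $a>0$. If $T$ is a finite-rank operator on $L^2(\mathbb R^p)$ with $0\preceq T\preceq I$, then*
$$\min_{z\in A}\langle g_z,Tg_z\rangle\le1-\Psi_d(\operatorname{tr}T/a).$$

*Proof.* By isotropy, assume that the subspace is that of the first $d$ coordinates. Call the projection $Y$. For $y\in Y$, let $z(y)=(y,h(y))$ be the lexicographically smallest point of $A$ over $y$. This map is Borel measurable.

Define $J:L^2(Y)\to L^2(\mathbb R^p)$ by $J\chi=\int_Y\chi(y)g_{z(y)}\,dy$. Its polar decomposition gives a partial isometry $U$ with $JJ^*=UJ^*JU^*$. Diagonalize
$$U^*TU=\sum_n\kappa_n\,\chi_n\otimes\chi_n,$$
where the $\chi_n$ are orthonormal, $0\le\kappa_n\le1$, and $\sum_n\kappa_n\le\operatorname{tr}T$. By (1),
$$\int_Y\langle g_{z(y)},Tg_{z(y)}\rangle\,dy=\operatorname{tr}(TJJ^*)=\sum_n\kappa_n\|J\chi_n\|^2=\int\psi H,$$
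where
$$H(\omega,\tau)=\sum_n\kappa_n\Big|\int_Y\chi_n(y)\,e^{i\tau\cdot h(y)}e^{i\omega\cdot y}\,dy\Big|^2.$$

Bessel's inequality gives $0\le H\le a$. Put $t=\operatorname{tr}T/a$. Since $|e^{i\tau\cdot h(y)}|=1$, Plancherel's identity gives, for every $\tau$,
$$\int H(\omega,\tau)\,d\omega=(2\pi)^d\sum_n\kappa_n\le a\,v_d\rho_t^d.$$
The function $\psi(\omega,\tau)$ is non-increasing in $|\omega|$. Under these two constraints, $\int\psi H\,d\omega$ is therefore largest when $H=a\,1_{\{|\omega|\le\rho_t\}}$. Integrating over $\tau$ gives $\int\psi H\le a(1-\Psi_d(t))$. Divide by $a$. ∎

## Appendix B. Proofs of the Propositions and Theorems

### B.1 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Lebesgue's staggered brick pattern divides a $k$-dimensional box into closed boxes of diameter at most $\delta$, no more than $k+1$ of which meet at a point. Their products with $F_d$ form a flat partition of order $k$. Each subdomain lies within distance $\delta$ of a translate of $F_d$. By stationarity and the triangle inequality,
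$$\sqrt{e_m(\Omega_s)}\le\sqrt{e_m(F_d)}+\max_{|h|\le\delta}\sqrt{2-2\phi(0,h)}.$$
The same holds for $\tilde e_m$. Let $\delta\to0$. ∎

*Proof of Proposition 2.* Divide $\Omega$ into a grid of boxes $Q_1,\dots,Q_S$ so small that $1-\phi^2(x,x')<\varepsilon/2$ within each. For $s\ge2$, let $\Omega_s$ be $Q_s$ shrunk about its center by the factor $1-\delta$. Let $\Omega_1$ be the closure of the remainder, which is connected because $p\ge2$.

The sets $\Omega_2,\dots,\Omega_S$ are pairwise disjoint, so the partition has order $1$. As $\delta\to0$, the fraction of the volume of $\Omega_1$ lying in $Q_1$ tends to one. The claim follows for small $\delta$. ∎

### B.2 Proof of Theorem 1

We first prove a geometric lemma. For $I\subset\{1,\dots,p\}$, let $\pi_I$ be the projection onto the coordinates in $I$.

Part (a) is a version of the Karasev–Matdinov theorem for projections. Its successive averaging follows the idea of the filling arguments of Gromov (2010) and Karasev (2013). Part (b) is a form of Lebesgue's covering theorem. Part (c), needed for Theorem 2, is a continuous form of the fact that a tree has a centroid.

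**Lemma 2.** *Consider a partition of order $k$.*

*(a) There are $s$ and a set $I$ of $d$ coordinates such that $|\pi_I\Omega_s|\ge c\prod_{j\in I}\ell_j$.*

*(b) If $k=p-1$, there are $s$ and $j$ such that $\pi_{\{j\}}\Omega_s=[0,\ell_j]$.*

*(c) If $k=1$, there is $s$ such that every connected component of $\Omega\setminus\Omega_s$ has volume at most $|\Omega|/2$.*

*Proof.* Let $O_s$ be the open $\delta$-neighborhood of $\Omega_s$ in $\Omega$. By compactness, for small $\delta$ no point lies in more than $k+1$ of these sets. Let $(\lambda_s)$ be a continuous partition of unity with $\{\lambda_s>0\}\subset O_s$.

**(a)** Rescale $\Omega$ to the unit cube, and suppose that the claim fails. There are $\binom pk$ sets $I$ of size $d$, and the sets $\pi_I\Omega_s$ are compact. Hence, for small $\delta$,
$$\alpha_s:=\sum_I|\pi_IO_s|<\frac1{(k+1)!}\qquad\text{for every }s.$$
We construct a continuous map of the cube to itself with no fixed point.

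*Step 1: choice of points.* Given points $y^0,\dots,y^k\in\Omega$ and $I=\{j_1<\dots<j_d\}$, define
$$X_I(y^0,\dots,y^k)=\big(y^{\,j_1-1}_{j_1},\ y^{\,j_2-2}_{j_2},\ \dots,\ y^{\,j_d-d}_{j_d}\big).$$
Superscripts select a point and subscripts select a coordinate. Note that $0\le j_n-n\le k$.

Let $N_s(y^0,\dots,y^k)$ be the number of sets $I$ with $X_I\in\pi_IO_s$. If the points are independent and uniform, each $X_I$ is uniform on $[0,1]^d$. Thus $\mathbb EN_s=\alpha_s$.

We assign a point $y^\sigma\in\Omega$ to every nonempty set $\sigma$ of at most $k+1$ subdomain indices, in order of increasing size. For an ordering $(s_0,\dots,s_q)$ of $\sigma$, put $\sigma_r=\{s_0,\dots,s_r\}$ and
$$Z(s_0,\dots,s_q)=\mathbb E\,N_{s_0}(y^{\sigma_0},\dots,y^{\sigma_q},U^{q+1},\dots,U^k),$$
where the $U^r$ are independent uniform points. Let $\bar Z(\sigma)$ be the sum of $Z$ over all orderings of $\sigma$.

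Suppose that the points of all proper subsets of $\sigma$ have been chosen. The average of $\bar Z(\sigma)$ over a uniform choice of $y^\sigma$ is $\alpha_s$ if $\sigma=\{s\}$. Otherwise it is $\sum_{s\in\sigma}\bar Z(\sigma\setminus\{s\})$. Choose $y^\sigma$ so that $\bar Z(\sigma)$ is at most this average. By induction,
$$\bar Z(\sigma)<\frac{(q+1)!}{(k+1)!}\le1.$$

If $j_n-n\le q$ for all $n$, then $X_I$ does not depend on the $U^r$, so its contribution to $Z$ is either $0$ or $1$. Since $Z<1$, for every ordering and every such $I$ we have
$$\big(y_{j_n}^{\sigma_{j_n-n}}\big)_{n=1}^d\notin\pi_IO_{s_0}.\tag{6}$$

*Step 2: the map.* At $x\in\Omega$, list the indices with $\lambda_s(x)>0$ as $s_0,\dots,s_q$, in non-increasing order of $\lambda_s(x)$. Interpret $\lambda_{s_r}$ as zero for $r>q$, and put
$$\beta_r=(r+1)(\lambda_{s_r}-\lambda_{s_{r+1}}),\qquad0\le r\le k.$$
The $\beta_r$ are continuous, nonnegative, and sum to one. On the open set $\{\beta_r>0\}$, the set $\sigma_r(x)=\{s_0,\dots,s_r\}$ is unambiguous and locally constant.

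Put $b_r=p(\beta_0+\dots+\beta_{r-1})$, so that $0=b_0\le\dots\le b_{k+1}=p$. Let $w_{jr}$ be the length of $[j-1,j]\cap[b_r,b_{r+1}]$, and define
$$\Theta_j(x)=\sum_{r:\,\beta_r(x)>0}w_{jr}(x)\,y_j^{\sigma_r(x)},\qquad1\le j\le p.$$
Since $\sum_rw_{jr}=1$ and $0\le w_{jr}\le p\beta_r$, the map $\Theta$ is continuous from the cube to itself.

*Step 3: there is no fixed point.* Suppose that $\Theta(x)=x$. For $1\le i\le k$, let $a_i=\max(1,\lceil b_i\rceil)$. These integers are non-decreasing, and $b_i\in[a_i-1,a_i]$.

The integer function $j\mapsto j-\#\{i:a_i\le j\}$ equals $0$ at $j=0$ and $d$ at $j=p$. It rises by at most one at each step. For $1\le n\le d$, let $j_n$ be the first index at which it equals $n$. Then $j_1<\dots<j_d$, no $a_i$ equals $j_n$, and exactly $r=j_n-n$ of the $a_i$ are smaller than $j_n$.

It follows that $[j_n-1,j_n]\subset[b_r,b_{r+1}]$. Therefore $w_{j_nr}=1$, $r\le q$, and $x_{j_n}=y_{j_n}^{\sigma_r}$. The point in (6) is thus $\pi_Ix$, where $I=\{j_1,\dots,j_d\}$. Since $x\in O_{s_0}$, this contradicts (6).

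So $\Theta$ has no fixed point, contrary to Brouwer's theorem.

**(b)** Lebesgue's theorem states that if finitely many closed sets cover a $p$-dimensional box, and no point lies in more than $p$ of them, then one of them meets two opposite faces (Hurewicz and Wallman, 1941).

Replace each $\Omega_s$ by the union of the closed cells of a fine grid that meet it, and split these unions into connected components. For a fine enough grid, the order is still $p-1$. Some component meets two opposite faces, and therefore projects onto a whole edge. Along a sequence of meshes tending to zero, the same pair $(s,j)$ occurs infinitely often. Hence the closed set $\pi_{\{j\}}\Omega_s$ is dense in $[0,\ell_j]$.

**(c)** Suppose that each $\Omega\setminus\Omega_s$ has a component $W_s$ of volume greater than $|\Omega|/2$. These components are path connected, and any two intersect. Choose $y^s\in W_s$ and $y^{ss'}=y^{s's}\in W_s\cap W_{s'}$. Choose paths $P_{ss'}:[0,1]\to W_s$ from $y^s$ to $y^{ss'}$. Take $\delta$ so small that each $O_s$ misses $y^s$ and the paths $P_{ss'}$ for all $s'$.

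At $x$, choose $s$ with $\lambda_s(x)\ge1/2$. If another index $s'$ has positive weight, put $\Theta(x)=P_{ss'}(2\lambda_{s'}(x))$. Otherwise put $\Theta(x)=y^s$. This map is well defined and continuous. It has no fixed point, because $x\in O_s$ and $\Theta(x)\notin O_s$. This again contradicts Brouwer's theorem. ∎

*Proof of Theorem 1.* By Lemma 2(a), some $\Omega_s$ has a $d$-dimensional projection of measure at least $c|F_d|$. If $k=p-1$, part (b) gives this with $c=1$. Apply Lemma 1 with $T=\Pi$, whose trace is at most $m$. This proves the first inequality. The second follows by inverting $\Psi_d$. ∎

### B.3 Proof of Theorem 2

We first prove two lemmas. The first is the Maurey–Pisier inequality (Pisier, 1986), transported from Gaussian space to a box.

**Lemma 3.** *Let $X,X'$ be independent and uniform on a box whose sides are at most $\ell$. For every Lipschitz function $w$,*
$$\mathbb E|w(X)-w(X')|\le\frac\ell2\,\mathbb E|\nabla w(X)|.$$

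*Proof.* By approximation, assume that $w$ is smooth. Write $X=\Phi(G)$ and $X'=\Phi(G')$, where $G,G'$ are independent standard normal vectors and $\Phi$ applies a scaled and shifted normal distribution function to each coordinate. The function $h=w\circ\Phi$ satisfies $|\nabla h|\le\ell(2\pi)^{-1/2}|\nabla w|\circ\Phi$.

The vector $G\cos\vartheta+G'\sin\vartheta$ and its derivative in $\vartheta$ are independent standard normal vectors. Integrating over $0\le\vartheta\le\pi/2$ gives
$$\mathbb E|h(G)-h(G')|\le\frac\pi2\sqrt{\frac2\pi}\;\mathbb E|\nabla h(G)|\le\frac\ell2\,\mathbb E|\nabla w(X)|.\qquad∎$$

The second lemma uses the known method of sampling on several cosets of a lattice; see, for example, Venkataramani and Bresler (2000).

**Lemma 4.** *For every $\theta>1$ there is $C=C(\theta,d)>1$ with the following property. For all $t,\eta>0$, there is $r$, independent of the side lengths, such that $m\ge\theta t\prod_{j\le d}(\ell_j+r)$ implies*
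$$e_m(F_d)\le\Psi_d(t)+\eta,\qquad\tilde e_m(F_d)\le C\,\Psi_d(t)+\eta.$$

*Proof.* Let $\mathcal G$ be the set of $n\in\mathbb Z^d$ for which the cube $\kappa(n+[0,1)^d)$ meets the closed unit ball, and let $K=\#\mathcal G$. Choose $\kappa$ so small that $K\kappa^d\le\theta v_d$.

Choose $y_1,\dots,y_K\in\mathbb R^d$ to maximize the modulus of $\det(e^{in\cdot y_j})_{n\in\mathcal G,\,j\le K}$. The maximum is positive, because the exponentials are linearly independent. By Cramer's rule, there are coefficients with $|c_j(y)|\le1$ such that
$$e^{in\cdot y}=\sum_jc_j(y)e^{in\cdot y_j}\qquad(n\in\mathcal G,\ y\in\mathbb R^d).$$
Put $b=\kappa\rho_t$ and $\Lambda=\bigcup_j(y_j+2\pi\mathbb Z^d)/b$. This periodic set has density $Kb^d/(2\pi)^d\le\theta t$.

On the plane of $F_d$, identify $f(y)$ with $e^{i\omega\cdot y}\in L^2(\psi_d)$. Complex coefficients are harmless, since taking their real parts cannot increase the error in approximating one real random variable by others. Let $\bar\omega\in[0,b)^d$ be $\omega$ reduced modulo $b\mathbb Z^d$, and define
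$$W_y(\omega)=\sum_jc_j(by)\,e^{i\bar\omega\cdot(y-y_j/b)}\,e^{i\omega\cdot y_j/b}.$$
Then $|W_y|\le K$ everywhere. If $|\omega|\le\rho_t$, then $\omega=\bar\omega+bn$ with $n\in\mathcal G$, and hence $W_y(\omega)=e^{i\omega\cdot y}$.

Each factor involving $\bar\omega$ is bounded, periodic and continuous almost everywhere. Its Fejér means therefore converge to it in $L^2(\psi_d)$. Consequently $W_y$ lies in the closed span of the $f(\lambda)$, $\lambda\in\Lambda$. The squared distance from $f(y)$ to this span is at most $C\Psi_d(t)$, with $C=(1+K)^2$.

Now use instead the real random variables represented by $1_{\{|\omega|\le\rho_t\}}e^{i\omega\cdot\lambda}$. Their closed span contains $1_{\{|\omega|\le\rho_t\}}W_y$, whose squared distance from $f(y)$ is $\Psi_d(t)$.

For either family, restrict $\lambda$ to a growing ball. By Dini's theorem, the squared distances converge uniformly for $y$ in a closed period cell. By periodicity, there is $r'$ such that, for every $y$, using only the $\lambda$ within distance $r'$ of $y$ adds at most $\eta$ to the error. The number of points of $\Lambda$ within distance $r'$ of $F_d$ is at most $\theta t\prod_{j\le d}(\ell_j+2r'+4\pi/b)$. ∎

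*Proof of Theorem 2.* Proposition 1 and Lemma 4 give the upper bounds. For (4), let $t\downarrow D_d(\varepsilon)$ and $\theta\downarrow1$ after taking $\ell_1\to\infty$. For (5), let $t\downarrow D_d(\varepsilon/C)$. Theorem 1 gives the lower bounds for $k=p-1$. Since $\tilde M_1\ge M_1$, it remains to bound $m=M_1(\varepsilon)$ from below.

The idea is to distribute the dimension of $V$ over space, in the spirit of the trace arguments of Landau (1967), and to show that its mass dominates a smoothed perimeter. Matoušek and Přívětivý (2008) used isoperimetry for the related counting problem on grids.

Take a partition of order $1$ with all errors below $\varepsilon$, and let $A$ be the subdomain given by Lemma 2(c). Choose $V$ of dimension at most $m$ with $\|\Pi g_z\|^2\ge1-\varepsilon$ on $A$. For an orthonormal basis $(q_n)$ of $V$, define the measure
$$\mu(dx)=\sum_nq_n(x)^2\,dx.$$
Its total mass is at most $m$. Below, $B(x,R)$ is a closed ball, and $|B_R|$ is its volume.

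*Step 1: a local bound.* Fix $\eta>0$ with $\varepsilon'=\varepsilon+2\eta<1$, and put $D'=D_{p-1}(\varepsilon')$. Choose $r$ with $\|g\,1_{\{|\cdot|>r\}}\|\le\eta$.

For $B=B(x,R+r)$, the operator $T=1_B\Pi1_B$ satisfies $0\preceq T\preceq I$ and $\operatorname{tr}T=\mu(B)$. If $z\in A\cap B(x,R)$, then $\|1_Bg_z-g_z\|\le\eta$. Hence
$$\langle g_z,Tg_z\rangle=\|\Pi1_Bg_z\|^2\ge\|\Pi g_z\|^2-2\eta\ge1-\varepsilon'.$$
Let $\pi_{\mathbf n}$ be the orthogonal projection along a unit vector $\mathbf n$. By Lemma 1, for all $x$, $R$ and $\mathbf n$,
$$\big|\pi_{\mathbf n}(A\cap B(x,R))\big|\le\frac{\mu(B(x,R+r))}{D'}.\tag{7}$$
Also, since $\operatorname{tr}T\ge\langle g_z,Tg_z\rangle$,
$$\mu(B(x,R+r))\ge1-\varepsilon'\qquad\text{whenever }A\cap B(x,R)\ne\emptyset.\tag{8}$$

*Step 2: smoothing the complement.* Fix $0<R<\ell_1/2$, and let $\Omega'=\prod_j(R,\ell_j-R)$. Let $U_1,U_2,\dots$ be the components of $\Omega\setminus A$. They are relatively open, so there are at most countably many. Define the Lipschitz functions
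$$u_i(x)=\frac{|U_i\cap B(x,R)|}{|B_R|}.$$

Let $x\in\Omega'$, and let $h>0$ be so small that $B(x,R+h)\subset\Omega$. For $y\perp\mathbf n$ with $|y|<R$, put $l_y=\sqrt{R^2-|y|^2}$. Integration along lines parallel to $\mathbf n$ gives
$$u_i(x+h\mathbf n)-u_i(x)=\frac1{|B_R|}\int_{|y|<R}\int_0^h\Big[1_{U_i}\big(x+y+(t+l_y)\mathbf n\big)-1_{U_i}\big(x+y+(t-l_y)\mathbf n\big)\Big]dt\,dy.$$
The bracket vanishes unless the segment between its two arguments meets $A$. That segment lies in $B(x,R+h)$. The absolute value of the right side is therefore at most
$$h\,\big|\pi_{\mathbf n}(A\cap B(x,R+h))\big|\big/|B_R|.$$
Apply (7), divide by $h$, and let $h\downarrow0$. Since $\mathbf n$ is arbitrary, at every point of $\Omega'$ where $u_i$ is differentiable,
$$|\nabla u_i(x)|\le\frac{\mu(B(x,R+r))}{D'\,|B_R|}.$$

Put $w_i=\max(u_i-\frac12,0)$. The sets $\{u_i>\frac12\}$ are disjoint, because $\sum_iu_i\le1$. Moreover, Fubini's theorem gives $\int\mu(B(x,R+r))\,dx\le m|B_{R+r}|$. Thus
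$$\sum_i\int_{\Omega'}|\nabla w_i|\le\frac m{D'}\Big(1+\frac rR\Big)^p.\tag{9}$$

*Step 3: isoperimetry.* Let $A_R$ be the set of points of $\Omega'$ within distance $R$ of $A$. Integrating (8) gives
$$|A_R|\le\frac{m\,|B_{R+r}|}{1-\varepsilon'}.\tag{10}$$
For $x\in\Omega'\setminus A_R$, the ball $B(x,R)$ lies in one component $U_i$. There $w_i(x)=\frac12$, and all the other $w_j(x)$ vanish.

Let $X,X'$ be independent and uniform on $\Omega'$. If both lie outside $A_R$ and in different components, then $\sum_i|w_i(X)-w_i(X')|=1$. By the choice of $A$, they lie in the same component with probability at most $|\Omega|/(2|\Omega'|)$. Lemma 3 and (9) now give
$$1-\frac{|\Omega|}{2|\Omega'|}-\frac{2|A_R|}{|\Omega'|}\le\sum_i\mathbb E|w_i(X)-w_i(X')|\le\frac{\ell_p}{2|\Omega'|}\cdot\frac m{D'}\Big(1+\frac rR\Big)^p.$$

Multiply by $2|\Omega'|/\ell_p$. Using (10), $|\Omega|=\ell_p|F_{p-1}|$ and $|\Omega'|\ge(1-2R/\ell_1)^p|\Omega|$, we obtain
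$$\Big[2\Big(1-\frac{2R}{\ell_1}\Big)^p-1\Big]\,|F_{p-1}|\le m\Big[\frac{(1+r/R)^p}{D'}+\frac{4|B_{R+r}|}{(1-\varepsilon')\,\ell_p}\Big].$$
Let $\ell_1\to\infty$, then $R\to\infty$, and finally $\eta\to0$. By continuity of $D_{p-1}$,
$$\liminf\frac{M_1(\varepsilon)}{|F_{p-1}|}\ge D_{p-1}(\varepsilon).\qquad∎$$

### B.4 Proof of Theorem 3

**(a)** By Lemma 2(b), some $\Omega_s$ projects onto $[0,\ell_j]$ for some $j$. Write points as $(y,h)$, where $y$ is the $j$th coordinate. The Gaussian density $\psi$ factorizes. For pseudo-inputs $(y_n,h_n)$ and weights $w_n$, the error at $(y,h)$ is therefore
$$\int\Big[\int\Big|e^{i\omega y}-\sum_nw_ne^{i\tau\cdot(h_n-h)}e^{i\omega y_n}\Big|^2\psi_1(\omega)\,d\omega\Big]\psi_{p-1}(\tau)\,d\tau.$$
For each $\tau$, the inner integral is at least the optimal error at $(y,0)$ for the pseudo-inputs $(y_n,0)$.

Every $y\in[0,\ell_j]$ occurs for some point of $\Omega_s$. Hence $\tilde e_m(\Omega_s)$ is at least $\tilde e_m$ of a segment of length $\ell_j\ge\ell_1$. By isotropy, this is at least $\tilde e_m(F_1)$. Proposition 1 gives the reverse inequality.

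**(b)** Let $N_n=\binom{n+d}d$. Below, $C$ denotes constants depending only on $p$ and the side lengths. We show that, for $n\ge1$,
$$\mathcal E_k(m)\ge\frac{C^{-n}}{n!}\quad\text{if }m<N_n,\qquad\quad\tilde e_m(F_d)\le\frac{C^n}{n!}\quad\text{if }m\ge N_n.\tag{11}$$
The polynomial estimates used here are standard on a fixed set. Lemma 2(a) makes the lower one uniform over all partitions.

*Lower bound.* Take $\Omega_s$ and $I$ from Lemma 2(a). Expanding $e^{2x\cdot x'}$ shows that the process can be represented isometrically as
$$f(x)=e^{-|x|^2}\sum_\alpha\big(2^{|\alpha|}/\alpha!\big)^{1/2}x^\alpha\zeta_\alpha,$$
with orthonormal $\zeta_\alpha$. There are $N_n$ multi-indices supported in $I$ with $|\alpha|\le n$. If $\dim V<N_n$, some unit vector $\sum c_\alpha\zeta_\alpha$ on these indices is orthogonal to $V$. Consequently,
$$\operatorname{dist}(f(z),V)\ge e^{-|z|^2}|Q(\pi_Iz)|,\qquad Q(y)=\sum c_\alpha\big(2^{|\alpha|}/\alpha!\big)^{1/2}y^\alpha.$$

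Some coefficient of $Q$ has modulus at least $(N_n\,n!)^{-1/2}$. Expanding in Chebyshev polynomials in each variable shows that every coefficient has modulus at most $C^n\max_{\pi_I\Omega}|Q|$.

The inequality of Brudnyi and Ganzburg (1973) states that, for a convex body $K\subset\mathbb R^d$, a subset $Y\subset K$ of positive measure, and a real polynomial $Q$ of degree at most $n$,
$$\sup_K|Q|\le\big(4d\,|K|/|Y|\big)^n\sup_Y|Q|.$$
Apply it with $K=\pi_I\Omega$ and $Y=\pi_I\Omega_s$, for which $|K|/|Y|\le1/c$. Since $N_n\le C^n$, the first bound in (11) follows.

*Upper bound.* Choose pseudo-inputs $y_1,\dots,y_{N_n}\in F_d$ that maximize the modulus of the Vandermonde determinant of degree $n$. Their Lagrange polynomials $L_j$ reproduce all polynomials of degree at most $n$, and they satisfy $|L_j|\le1$ on $F_d$. Subtracting the Taylor polynomial of $e^{i\omega\cdot y}$ gives, for $y\in F_d$,
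$$\Big|e^{i\omega\cdot y}-\sum_jL_j(y)e^{i\omega\cdot y_j}\Big|\le(1+N_n)\frac{(|\omega|\operatorname{diam}F_d)^{n+1}}{(n+1)!}.$$
Square and integrate against the Gaussian density $\psi_d$. Since $\int|\omega|^{2n+2}\psi_d\le C^nn!$, the second bound in (11) follows.

*Conclusion.* Put $n_*=\log(1/\varepsilon)/\log\log(1/\varepsilon)$, and fix $\eta\in(0,1)$. Since $\log n!=n\log n+\mathcal O(n)$, inequality (11) and Proposition 1 give, for small $\varepsilon$,
$$N_{\lfloor(1-\eta)n_*\rfloor}\le M_k(\varepsilon)\le\tilde M_k(\varepsilon)\le N_{\lceil(1+\eta)n_*\rceil}.$$
Finally, $N_n\sim n^d/d!$, and $\eta$ is arbitrary. ∎
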